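# A tight semidefinite lower bound for junction trees of mixed graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Guo arrange the MP-blocks of a marked graph in a junction tree. These blocks can be far larger than the prime blocks. We ask whether their large tables are needed to describe the moment cone of the heterogeneous conditional Gaussian model exactly, by a semidefinite program with arbitrary auxiliary variables. For a chain of triangles with $k$ binary variables, the cone has dimension $9(k-1)$ and the prime blocks have at most three vertices, but the least size of such a program lies between $2^k$ and $(2+o(1))2^k$. More generally, every junction tree on discrete variables, with at least two variables in each node, extends to a marked graph for which the least size is within constant factors of the total table size. For a fixed chordal marked graph, the least size is linear in the dimension, uniformly in the numbers of levels, exactly when all MP-blocks are complete. The lower bounds are unconditional and come from a parity argument for monomials.

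## 1. INTRODUCTION

Graphical models replace a problem about many variables by problems about small groups of them. If the variables are all discrete or all Gaussian, the graph can be cut along any complete separator, and the final pieces are its prime blocks. Conditional Gaussian models [14] contain variables of both kinds. For them a cut is allowed only if the separator is discrete or one side is continuous [9, 17]. Wang and Guo [22] call such a cut an M-decomposition. They show that the final pieces, called MP-blocks, form a junction tree, and they give an algorithm for constructing it.

An MP-block may contain many small prime blocks, and its table has one entry for every configuration of its discrete variables. The usual marginalization formulas fail across the forbidden separators. This does not exclude some other representation, with additional variables, whose size is governed by the prime blocks. We settle this question for the moment cone of the model. Its interior consists of the values of the sufficient statistic for which the maximum-likelihood estimate exists [1], and its normalized section is the constraint set of exact variational inference [21].

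Let $\sigma(G)$ be the least total order of a system of linear matrix inequalities, with any auxiliary variables, that describes the moment cone of $G$ exactly. The junction tree bounds $\sigma(G)$ by the sum of the table sizes of the MP-blocks, each multiplied by one plus the number of its continuous vertices. We show that the table sizes in this bound cannot be avoided. For the chain of triangles $H_k$ in Figure 1, with $q$ levels for each of its $k$ discrete variables,

$$q^k\le\sigma(H_k)\le 2q^k+12q^{\lceil k/2\rceil}.$$

If all vertices of the same graph were binary, or all were continuous, size $O(k)$ would suffice. We also obtain tightness up to a constant factor for junction trees of every shape, and a characterization of the chordal marked graphs with descriptions of linear size. The results concern exact descriptions, and the model is heterogeneous: covariances may depend on the discrete variables.

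The closest negative result for mixed models is due to Lerner and Parr [18]. They prove that inference in conditional linear Gaussian polytrees is NP-hard, using a recursion whose steps are chosen by discrete variables. We borrow this layout, with products in place of their sums. For box-constrained quadratic programs, Dey and Khajavirad [6] and Khajavirad [11] construct exact conic formulations whose size is exponential in the number of neighbours of a continuous component. Unconditional semidefinite lower bounds for explicit polytopes were proved by Lee, Raghavendra and Steurer [15], and exponential bounds have recently appeared in [7, 12, 19]. We know of no earlier lower bound on $\sigma(G)$ for these models, and no way to derive from those results a bound that is sharp up to a constant factor.

Our proof starts from the factorization theorem for lifts [10]. The device of choosing the factors semialgebraically and expanding them at a generic point comes from Scheiderer [20] and Fawzi [8], who use it to show that certain sets have no lift at all. Independence of square roots was used by Lee and Wei [16] to bound the square root rank, which corresponds to factors of rank one. The new step is Theorem 3.1, a counting argument that applies to factors of any rank.

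## 2. PRELIMINARIES

Let $G=(V,E)$ be a connected marked graph with discrete vertices $\Delta$ and continuous vertices $\Gamma$. A decomposition is a partition $(A,B,S)$ of $V$ in which $A$ and $B$ are nonempty, $S$ is complete, and no edge joins $A$ to $B$. It is an M-decomposition if $S\subseteq\Delta$, $A\subseteq\Gamma$ or $B\subseteq\Gamma$. A graph is prime if it has no decomposition, and M-prime if it has no M-decomposition. Prime blocks and MP-blocks are the maximal vertex sets that induce prime and M-prime subgraphs, respectively.

A family of sets is reduced if no member contains another. A junction tree is a tree on a reduced family in which the intersection of two nodes is contained in every node between them. The intersections of adjacent nodes are its obstructors, counted with multiplicity and assumed nonempty. The star graph $G^\star$ has one more vertex $\star$, joined to all of $\Delta$. We use the following results of [22].

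- **(F1)** The nodes of a junction tree have an ordering $U_1,\dots,U_m$ in which each $S_j=U_j\cap\bigcup_{l<j}U_l$, $j\ge2$, lies in an earlier node, and the $S_j$ are the obstructors (Theorem 3.1 there).
- **(F2)** For an M-decomposition $(A,B,S)$, each MP-block of $G$ is an MP-block of $G(A\cup S)$ or of $G(B\cup S)$ (Lemma 4.1 there).
- **(F3)** The MP-blocks have an ordering in which, for $j\ge2$, an M-decomposition splits $G(U_1\cup\dots\cup U_j)$ into $G(U_1\cup\dots\cup U_{j-1})$ and $G(U_j)$ (Theorem 4.1 and Corollary 4.1 there).
- **(F4)** If $G(U)$ is M-prime, then $G^\star(U)$ or $G^\star(U\cup\{\star\})$ is prime (Theorem 5.1 there).

Each $\delta\in\Delta$ has a finite set $I_\delta$ of at least two levels. For $U\subseteq V$, the table of $U$ is $I_U=\prod_{\delta\in U\cap\Delta}I_\delta$, and we put $I=I_V$. An observation is a pair $(i,y)\in I\times\mathbb R^\Gamma$. Let $F_U$ be the space of functions of $(i,y)$ that involve only the variables in $U$ and are polynomials of degree at most two in $y$ for each $i$. The mixed graphical model consists of the densities whose logarithms belong to

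$$L_G=\sum_{U\text{ complete}}F_U .$$

**Definition 2.1.** The *moment cone* $K_G$ is the closed convex cone in the dual space of $L_G$ generated by the evaluations $f\mapsto f(i,y)$. Its dual cone is $P_G=\{f\in L_G: f\ge0\text{ everywhere}\}$.

For example, the graph $H_k$, $k\ge2$, has discrete vertices $\delta_1,\dots,\delta_k$ and a path of continuous vertices $\gamma_1,\dots,\gamma_{k-1}$, with $\gamma_t$ joined to $\delta_t$ and $\delta_{t+1}$. It is chordal, and its prime blocks are two edges and $k-2$ triangles. With binary variables, $\dim L_{H_k}=9(k-1)$.

```
  δ1      δ2      δ3      δ4
    \    /  \    /  \    /
      γ1 ---- γ2 ---- γ3
```

*Figure 1. The chain of triangles $H_4$.*

**Definition 2.2.** A *lift of size $r$* of a convex cone $Q$ is a representation
$$Q=\{\pi(z): z\in Z,\ \Lambda(z)\succeq0\},$$
where $Z$ is a finite-dimensional real vector space, $\pi$ is linear, and $\Lambda$ is a linear map into the symmetric $r\times r$ matrices. We write $\sigma(G)$ for the least size of a lift of a cone whose closure is $K_G$.

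Several matrix inequalities are combined into a block diagonal one, so their orders add. Linear equations are free. The definition covers the interior of $K_G$, up to adding the origin, as well as $K_G$ itself. An affine description of the section of total mass one yields a lift after homogenization, with one additional scalar inequality.

The next two lemmas are standard.

**Lemma 2.1.** *If $Q$ has a lift of size $r$, then its dual cone $Q^*$ has a lift of size at most $r$. Hence $\sigma(G)$ is the least size of a lift of $P_G$, and also of $K_G$.*

*Proof.* Replace $Z$ by the span of $\{z:\Lambda(z)\succeq0\}$, and restrict all matrices to the range of a positive semidefinite $\Lambda(z_0)$ of maximum rank. This does not change $Q$, and it makes $\Lambda(z_0)$ positive definite. Conic duality under strict feasibility [2] now says that $f\in Q^*$ if and only if some $X\succeq0$ satisfies

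$$\langle f,\pi(z)\rangle=\operatorname{tr}(X\Lambda(z))\quad\text{for all }z\in Z.\tag{1}$$

These are linear equations in $(f,X)$, so they give a lift of $Q^*$. If $Q$ has closure $K_G$, then $Q^*=P_G$ and $P_G^*=K_G$. □

It follows that adding edges cannot decrease $\sigma$. Indeed, if $G'$ has the same vertices as $G$ and more edges, then $P_G=P_{G'}\cap L_G$.

**Lemma 2.2.** *Let $r=\sigma(G)$. There are a point $y^\circ\in\mathbb R^\Gamma$ and $r\times r$ matrices $R_i(y)$, $i\in I$, real analytic near $y^\circ$, with the following property. For every $f\in P_G$ there is $X_f\succeq0$ such that*
$$f(i,y)=\operatorname{tr}\big(R_i(y)^{\mathsf T}X_fR_i(y)\big)\quad\text{for all }(i,y).$$

*Proof.* Take a strictly feasible lift of $K_G$ of size $r$. Among the points $z$ with $\Lambda(z)\succeq0$ that $\pi$ maps to the evaluation at $(i,y)$, let $z_i(y)$ be the one of least Euclidean norm. Let $R_i(y)$ be the positive semidefinite square root of $\Lambda(z_i(y))$. The identity follows from (1).

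Each $R_i$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic map on $\mathbb R^\Gamma$ is real analytic on a dense open set [5]. Since $I$ is finite, these sets have a common point $y^\circ$. □

## 3. PARITIES OF MONOMIALS

In this section we work without graphs. We show that a factorization of order $r$, with one factor analytic, can approximate monomials from at most $r$ parity classes.

For $a\in\mathbb R_{>0}^p$ and $w\in\mathbb R^p$, put $a^w=\prod_s a_s^{w_s}$. We let $a$ tend to zero along the sequence

$$a(n)=\big(e^{-n},e^{-n^2},\dots,e^{-n^p}\big),\qquad n=1,2,\dots.$$

If $w\ne0$, then $a(n)^w=\exp(-\sum_s w_sn^s)$ tends to $0$ or to $\infty$.

**Lemma 3.1.** *Let $\Phi$ be a nonzero power series in $p$ variables that converges near the origin. Then $\Phi(a(n))/a(n)^w$ has a finite nonzero limit for some $w\in\mathbb Z^p$.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Write
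$$\Phi=a_p^{w_p}\big(\Phi_0(a_1,\dots,a_{p-1})+a_p\Phi_1(a)\big),\qquad \Phi_0\neq0.$$
By induction, $\Phi_0$ is asymptotic along the sequence to a nonzero multiple of a monomial in $a_1,\dots,a_{p-1}$. This monomial is $\exp(O(n^{p-1}))$. The term $a_p\Phi_1$ is $O(e^{-n^p})$, so it is negligible in comparison. □

**Theorem 3.1.** *Let $J$ be a finite set, and let the vectors $e_j\in\mathbb Z^p$, $j\in J$, be pairwise incongruent modulo $2$. Let $Y_j(a)$ be $r\times r$ matrices that are real analytic near $a=0$. Suppose that there are a constant $c$ and matrices $X_n\succeq0$ such that, for all large $n$ and $a=a(n)$,*
$$a^{e_j}\le\operatorname{tr}\big(Y_j(a)^{\mathsf T}X_nY_j(a)\big)\le c\,a^{e_j}\qquad(j\in J).$$
*Then $r\ge|J|$.*

*Proof.* Suppose that $r<|J|$. Fix a large $n$, put $a=a(n)$, and use the seminorm $\|v\|=(v^{\mathsf T}X_nv)^{1/2}$. Let $v_{j\ell}$ be the $\ell$th column of $a^{-e_j/2}Y_j(a)$. The hypothesis says that $1\le\sum_\ell\|v_{j\ell}\|^2\le c$ for each $j$. Thus every column has seminorm at most $c^{1/2}$, and for each $j$ some $v_{j\ell}$ has seminorm at least $r^{-1/2}$.

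Put all the $v_{j\ell}$ into one matrix with $r$ rows, and let $\rho$ be its rank. Choose a $\rho\times\rho$ minor of largest absolute value, and let $\mathcal B$ be the set of indices of its columns. Since $\rho<|J|$, there is a $j$ such that $\mathcal B$ contains no pair $(j,\ell)$. Choose $\ell$ with $\|v_{j\ell}\|\ge r^{-1/2}$, and write
$$v_{j\ell}=\sum_{b\in\mathcal B}\lambda_bv_b.$$
By Cramer's rule, $\lambda_b$ is obtained by replacing $v_b$ with $v_{j\ell}$ in the chosen minor and dividing by that minor. Maximality gives $|\lambda_b|\le1$. The triangle inequality gives $r^{-1/2}\le c^{1/2}\sum_b|\lambda_b|$. Hence some $b=(j',\ell')$, necessarily with $j'\ne j$, satisfies

$$c^{-1/2}r^{-3/2}\le|\lambda_b|\le1.\tag{2}$$

There are only finitely many possibilities for the rows and columns of the minor and for $j,\ell,b$. We therefore pass to an infinite set of $n$ on which they are all fixed. Removing the scale factors from the two determinants gives
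$$\lambda_b=a^{(e_{j'}-e_j)/2}\,\frac{\Phi(a)}{\Psi(a)},$$
where $\Phi$ and $\Psi$ are fixed determinants formed from entries of the matrices $Y_h$, $h\in J$. They are analytic near the origin, and they do not vanish at the points considered.

By Lemma 3.1, $\lambda_b$ is asymptotic to a nonzero multiple of $a(n)^w$ with
$$w\in\tfrac12(e_{j'}-e_j)+\mathbb Z^p.$$
Since $e_{j'}\not\equiv e_j\pmod 2$, we have $w\ne0$. So $|\lambda_b|$ tends to $0$ or to $\infty$, which contradicts (2). □

No regularity of $X_n$ is assumed. In the application, this leaves the lift free to certify each inequality in any way.

## 4. THE SIZE OF LIFTS FOR VARIOUS MARKED GRAPHS

We first give an upper bound and a lower bound that apply to every marked graph. We then compare them for three classes of graphs.

### 4.1 General marked graphs

The upper bound is the usual elimination of variables in a strong junction tree [13], written for nonnegative functions.

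**Lemma 4.1.** *If $(A,B,S)$ is an M-decomposition of $G$, then $P_G=P_{G(A\cup S)}+P_{G(B\cup S)}$.*

*Proof.* The right side is clearly contained in the left. By symmetry, assume that $S\subseteq\Delta$ or $B\subseteq\Gamma$. Every complete set lies in $A\cup S$ or in $B\cup S$. So each $f\in P_G$ can be written as $f_1+f_2$ with $f_1\in L_{G(A\cup S)}$ and $f_2\in L_{G(B\cup S)}$.

Let $g$ be the infimum of $f_2$ over the variables in $B$. It is finite everywhere because $f_2\ge-f_1$. We claim that $g\in F_S$. This is immediate if $S\subseteq\Delta$. If $B\subseteq\Gamma$, fix the discrete variables and write
$$f_2=y_B^{\mathsf T}Cy_B+2b^{\mathsf T}y_B+h,$$
where $b$ is affine and $h$ has degree at most two in the continuous variables of $S$. Finiteness forces $C\succeq0$ and $b\in\operatorname{range}C$. Hence $g=h-b^{\mathsf T}C^{+}b$, where $C^+$ is the pseudoinverse, and the claim follows.

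Since $S$ is complete, $f=(f_1+g)+(f_2-g)$ is a splitting into nonnegative functions in the two required spaces. □

**Theorem 4.1.** *For every marked graph $G$, with $U$ ranging over its MP-blocks,*
$$\sigma(G)\le\sum_U\sigma(G(U))\le\sum_U\big(|U\cap\Gamma|+1\big)\,|I_U|.$$

*Proof.* By (F3) and Lemma 4.1, $P_G$ is the sum of the cones $P_{G(U)}$. This gives the first inequality. A polynomial of degree at most two in $s$ variables is nonnegative exactly when its coefficient matrix, of order $s+1$, is positive semidefinite. Imposing this condition for each cell of $I_U$ describes $P_{G(U)}$. □

The lower bound uses discrete variables that act along a continuous path.

**Definition 4.1.** A *chain* in $G$ is a sequence $(D_1,\gamma_1,D_2,\dots,\gamma_{k-1},D_k)$, $k\ge1$, with the following properties:

1. the $\gamma_t$ are distinct continuous vertices;
2. the $D_t$ are pairwise disjoint subsets of $\Delta$, and $D_1\neq\emptyset$;
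3. each set $B_t=D_t\cup\{\gamma_{t-1},\gamma_t\}$ is complete, where $\gamma_0$ and $\gamma_k$ are omitted.

Its *support* is $D_1\cup\dots\cup D_k$. Two chains are *disjoint* if they have no continuous vertex in common.

For example, $H_k$ has a chain with $D_t=\{\delta_t\}$, whose support is all of $\Delta$.

Fix a reference level $0$ in each $I_\delta$. For a family $\mathcal C$ of subsets of $\Delta$, let $I(\mathcal C)$ be the set of cells $i\in I$ for which $\{\delta:i_\delta\ne0\}$ lies in some member of $\mathcal C$. Put $d(\mathcal C)=|I(\mathcal C)|$. This is the number of parameters, including the constant, of the hierarchical log-linear model generated by $\mathcal C$. If $\mathcal C=\{C\}$, then $d(\mathcal C)=|I_C|$.

**Theorem 4.2.** *If $\mathcal C$ is the family of supports of one or more pairwise disjoint chains in $G$, then $\sigma(G)\ge d(\mathcal C)$.*

*Proof.* Take $r=\sigma(G)$, $y^\circ$ and $R_i$ from Lemma 2.2. Introduce a variable $a_{\delta,v}$ for each $\delta\in\Delta$ and $v\in I_\delta$. Number these variables so that all the $a_{\delta,0}$ come last. At the points $a=a(n)$ we then have

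$$0<a_{\delta,0}\le a_{\delta,v}<1.\tag{3}$$

For $i\in I$, define $e_i$ by $a^{e_i}=\prod_{\delta\in\Delta}a_{\delta,i_\delta}$. The $e_i$ are distinct vectors of zeros and ones, so they are pairwise incongruent modulo $2$.

Consider one of the chains, with support $C$. Define the monomials
$$g_t(i)=\prod_{\delta\in D_t}a_{\delta,i_\delta},\qquad u_0=\prod_{\delta\in\Delta\setminus C}a_{\delta,0},\qquad u_t(i)=g_t(i)\,u_{t-1}(i)\quad(1\le t\le k).$$
Put $x_0=u_0$ and $x_t=y_{\gamma_t}-y^\circ_{\gamma_t}$ for $1\le t<k$. For fixed $a=a(n)$ and $\mu>0$, consider the function

$$\varphi(i,y)=g_k(i)\,x_{k-1}+\mu\sum_{t=1}^{k-1}\big(x_t-g_t(i)\,x_{t-1}\big)^2.\tag{4}$$

The first term belongs to $F_{B_k}$, and the $t$th square belongs to $F_{B_t}$. Thus $\varphi\in L_G$.

To see that $\varphi$ is nonnegative for large $\mu$, put $\xi_t=x_t-g_tx_{t-1}$ and $\kappa_t=g_{t+1}\cdots g_k\in(0,1]$. Solving the recursion gives $g_kx_{k-1}=u_k+\sum_{t<k}\kappa_t\xi_t$. Therefore
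$$\varphi=u_k(i)+\sum_{t<k}\big(\kappa_t\xi_t+\mu\xi_t^2\big)\ge u_k(i)-\frac{k-1}{4\mu}.$$
We choose $\mu=k/\min_i u_k(i)$, and then $\varphi\in P_G$. Let $f_n\in P_G$ be the sum of these functions over all the chains.

Next define a point $y(i,a)\in\mathbb R^\Gamma$. On each chain, set $y_{\gamma_t}=y^\circ_{\gamma_t}+u_t(i)$ for $1\le t<k$. Set every other coordinate equal to that of $y^\circ$. This is consistent because the chains are disjoint. The map $a\mapsto y(i,a)$ is polynomial, and $y(i,0)=y^\circ$ because $D_1$ is nonempty in every chain. Hence
$$Y_i(a)=R_i(y(i,a))$$
is analytic near $a=0$.

At $y(i,a)$, all the squares in (4) vanish. A chain with support $C$ therefore contributes
$$u_k(i)=\prod_{\delta\in C}a_{\delta,i_\delta}\prod_{\delta\in\Delta\setminus C}a_{\delta,0}$$
to $f_n(i,y(i,a))$. By (3), this is at most $a^{e_i}$. It equals $a^{e_i}$ if $C$ contains every $\delta$ with $i_\delta\neq0$. If $c$ is the number of chains, Lemma 2.2 now gives
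$$a^{e_i}\le\operatorname{tr}\big(Y_i(a)^{\mathsf T}X_{f_n}Y_i(a)\big)\le c\,a^{e_i}\qquad\text{for }i\in I(\mathcal C),\ a=a(n).$$
Theorem 3.1, with $J=I(\mathcal C)$, yields $r\ge d(\mathcal C)$. □

### 4.2 Chains of triangles

The following lemma allows additional edges between discrete vertices, which will be needed in Section 4.3.

**Lemma 4.2.** *Let $H$ be obtained from $H_k$ by adding any set of edges within $\Delta$, and put $q_t=|I_{\delta_t}|$. Then:*

(i) *$H$ is M-prime.*

(ii) *For $1\le s\le k-1$,*
$$\sigma(H)\le2|I|+3\sum_{t=2}^{s}q_1\cdots q_t+3\sum_{t=s+1}^{k-1}q_t\cdots q_k.$$
*In particular, $\sigma(H)\le5|I|$.*

*Proof.* (i) Let $(A,B,S)$ be an M-decomposition. Deleting discrete vertices leaves $H$ connected, so $S\not\subseteq\Delta$. By symmetry, assume that $B\subseteq\Gamma$. Let $\{\gamma_s,\dots,\gamma_t\}$ be a connected component of $H(B)$. Its neighbours lie in the complete set $S$, and they include $\delta_s$ and $\delta_{t+1}$.

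If $s>1$, they also include $\gamma_{s-1}$, which is not adjacent to $\delta_{t+1}$. If $t<k-1$, they include $\gamma_{t+1}$, which is not adjacent to $\delta_s$. Both cases are impossible. Thus $B=\Gamma$ and $S=\Delta$, which leaves $A$ empty, a contradiction.

(ii) Add edges so that $\Delta$ is complete and $\gamma_s$ is adjacent to all of $\Delta$. Also join $\gamma_t$ to $\delta_1,\dots,\delta_{t+1}$ for $t<s$, and to $\delta_t,\dots,\delta_k$ for $t>s$. This does not decrease $\sigma$.

Remove $\gamma_1,\dots,\gamma_{s-1}$ and then $\gamma_{k-1},\dots,\gamma_{s+1}$, one at a time. Each vertex has a complete neighbourhood when it is removed, so each removal is an M-decomposition. The pieces split off are
$$\{\gamma_{t-1},\gamma_t,\delta_1,\dots,\delta_t\}\quad(2\le t\le s),\qquad\{\gamma_{t-1},\gamma_t,\delta_t,\dots,\delta_k\}\quad(s<t\le k-1),$$
and the last piece is $\Delta\cup\{\gamma_s\}$. Apply Lemma 4.1, and use one matrix inequality per cell of each piece. These have order three, except in the last piece, where they have order two. This proves the formula. For $s=k-1$, the first sum is less than $|I|$ and the second is empty. □

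**Theorem 4.3.** *The graph $H_k$ is a single MP-block, its prime blocks have at most three vertices, and $|I|\le\sigma(H_k)\le5|I|$. If every discrete variable has $q$ levels, then*
$$q^k\le\sigma(H_k)\le2q^k+12q^{\lceil k/2\rceil}.$$

*Proof.* The lower bounds are Theorem 4.2 for the chain with support $\Delta$. The rest follows from Lemma 4.2. For the last inequality, take $s=\lfloor k/2\rfloor$, so that each of the two sums is at most $2q^{\lceil k/2\rceil}$. □

The theorem also applies to the matrix cube problem of robust optimization [3]. It shows that listing the vertices of the cube is optimal up to the order of the matrices.

**Corollary 4.1.** *For $k\ge2$, consider the cone of tuples $(A_0,\dots,A_k)$ of real symmetric $k\times k$ matrices such that $A_0+\sum_tx_tA_t\succeq0$ for all $x\in\{0,1\}^k$. The least size of a lift of this cone lies between $2^k$ and $k2^k$.*

*Proof.* Take binary variables in $H_k$, make $\Gamma$ complete, and join every vertex of $\Delta$ to every vertex of $\Gamma$. For the resulting graph $G$, the cone in the statement is linearly isomorphic to $P_G$, and $\sigma(G)\ge\sigma(H_k)\ge2^k$. Its definition is a lift of size $k2^k$. □

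### 4.3 Junction trees of arbitrary shape

Let $T$ be a junction tree on a reduced family $\mathcal U$ with union $\Delta$, and suppose that every node has at least two vertices. We construct a marked graph $G_T$. First make every obstructor complete. Then, for each $U\in\mathcal U$, add $|U|-1$ new continuous vertices and join them to $U$ and to one another as in $H_{|U|}$. Let $U^+$ consist of $U$ and these new vertices.

**Theorem 4.4.** *The MP-blocks of $G_T$ are the sets $U^+$, and they form a junction tree with the same shape and obstructors as $T$. For every choice of levels,*
$$\frac12\sum_{U}|I_U|\ \le\ \sum_U|I_U|-\sum_S|I_S|\ \le\ \sigma(G_T)\ \le\ 5\sum_U|I_U|,$$
*where $U$ ranges over the nodes of $T$ and $S$ over its obstructors. If all obstructors are single vertices, then every prime block of $G_T$ has at most three vertices.*

*Proof.* Order the nodes as in (F1). The set $U_j^+$ meets the union of its predecessors in the complete discrete set $S_j$. Every edge of $G_T$ lies in some $U_l^+$. If both ends are in $U_1^+\cup\dots\cup U_j^+$, the least such $l$ is at most $j$. Otherwise both ends would lie in $S_l$, and hence in an earlier node.

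It follows that $S_j$ splits off $U_j^+$ from $G_T(U_1^+\cup\dots\cup U_j^+)$ by an M-decomposition. By (F2), every MP-block lies in some $U_j^+$. These sets are M-prime by Lemma 4.2(i), and none contains another. They are therefore the MP-blocks. Each new vertex lies in one node only, so the junction property and the obstructors are unchanged.

The upper bound follows from Theorem 4.1 and Lemma 4.2(ii). For the lower bound, the copies of $H_{|U|}$ provide disjoint chains with supports $U$, so $\sigma(G_T)\ge d(\mathcal U)$. A subset of $U_j$ lies in an earlier node exactly when it lies in $S_j$. Counting each cell at the first node that contains its nonzero coordinates gives
$$d(\mathcal U)=|I_{U_1}|+\sum_{j\ge2}\big(|I_{U_j}|-|I_{S_j}|\big).$$
Since $\mathcal U$ is reduced, $S_j$ is a proper subset of $U_j$, and so $|I_{S_j}|\le|I_{U_j}|/2$. This proves the two remaining inequalities.

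If the obstructors are single vertices, then $G_T$ consists of chains of triangles glued at cut vertices, which proves the last assertion. □

### 4.4 Chordal marked graphs

We now fix the graph and let the numbers of levels vary. Every prime block of a chordal graph is complete, so an incomplete MP-block can only be caused by the marks. The next theorem shows that this always has a cost.

**Theorem 4.5.** *Let $G$ be a chordal marked graph.*

(i) *If every MP-block is complete, then $\sigma(G)\le|V|(|V|+1)\dim L_G$ for every choice of levels.*

(ii) *Otherwise, there are two discrete vertices with the following property. If they have $q$ levels each and all other discrete vertices are binary, then $\dim L_G=O(q)$ and $\sigma(G)\ge q^2$. The implied constant depends only on $G$.*

*Proof.* (i) There are at most $|V|$ MP-blocks by (F3). For each of them, $|I_U|\le\dim F_U\le\dim L_G$. Now apply Theorem 4.1.

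(ii) By (F4), $G^\star$ has an incomplete prime induced subgraph. A prime chordal graph is complete, so $G^\star$ has a chordless cycle of length at least four. Since $G$ is chordal, this cycle has the form $\star,\delta,\gamma_1,\dots,\gamma_{k-1},\delta'$. Here $\delta$ and $\delta'$ are nonadjacent discrete vertices, and the $\gamma_t$ are continuous.

Take $D_1=\{\delta\}$, $D_k=\{\delta'\}$, and all other $D_t$ empty. This is a chain, so Theorem 4.2 gives $\sigma(G)\ge q^2$. No complete set contains both $\delta$ and $\delta'$, so $\dim L_G=O(q)$. □

## 5. DISCUSSION AND CONCLUSION

For exact semidefinite descriptions of the moment cone, the tables in the junction tree of MP-blocks cannot be reduced in the worst case by more than a constant factor. On a chain of triangles with a fixed number of levels, the least size is determined asymptotically within a factor of two, although every obstructor between its prime blocks is a single continuous vertex.

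This separates the two restricted decompositions studied in [22]. For a hierarchical model, the H-decomposition requires the separator to lie in a generator. Auxiliary variables make that restriction unnecessary for our purpose. The nonnegative functions in the log-linear space of the model form a linear section of $P_G$, where $G$ is the interaction graph. Theorem 4.1 therefore gives a lift whose size is the total table size of the prime blocks. By Theorem 4.3, no such statement holds for mixed models.

The lower bound uses only the inequalities $\varphi\ge0$ from (4). They express that a product of positive gains has nonnegative mean, with a penalty for departures from the recursion. The gains are taken at widely separated scales, so the argument gives no bound at a fixed additive accuracy. For bounded variables and bounded treewidth, approximate linear formulations of polynomial size are known [4].

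We do not claim that Theorem 4.1 is tight for every marked graph. For trees with binary variables, Theorem 4.2 gives only a polynomial bound. In the inner triangles of $H_k$, the quadratic terms of (4) depend on the discrete variables, so the exponential bound is not established here for homogeneous models. We have also not determined whether $\sigma(H_k)/2^k$ converges in the binary case.
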